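\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\newcommand{\hH}{\widehat H}
\newcommand{\bt}{\bar\tau}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\title{The Time to Consensus Against an Adversary on Many Branches:\\
\large A Logarithmic Correction at the Security Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Gopalan and Subramanian study a Nakamoto blockchain with i.i.d.\ delays whose adversary extends many branches in one step. Their time to consensus depends on just one hidden branch. We ask how long consensus takes when the adversary may publish blocks and use its other branches. Assume that the delay has finite mean and that an honest node is fully up to date with positive probability. As the honest advantage $\delta$ in growth rate tends to zero, the worst-case time to consensus is asymptotically exponential with mean $(c+o(1))\delta^{-2}\log(1/\delta)$, for an explicit $c$. The same scale governs the whole tail. A single hidden branch achieves only $O(\delta^{-2})$. The upper bound holds for adversaries who know the future and break ties, and it is matched by an attack that does neither. Without delays we find the exact distribution. Its tail exponent is $(2+o(1))\delta^2/\log(1/\delta)$, whereas the exponents in earlier bounds for proof-of-stake chains are of order $\delta^3$.
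\end{abstract}

\section{Introduction}

Before acting on a transaction recorded in a blockchain, one has to wait for the competing histories to die out. Dey, Gopalan and Subramanian~\cite{DGS} call this wait the \emph{time to consensus}, and they study it when network delays are random and possibly long. Their adversary is a strong one: in a single step it adds a block to each of its branches. However, the quantity they analyze involves only one of these branches, on which no honest node ever builds. In this paper we determine how much time the other branches can buy.

\subsection{The Blockchain Protocol}

The blocks form a rooted tree that grows in discrete time. Each step is \emph{honest} with probability $p$ and \emph{adversarial} otherwise. At an honest step $t$, a node attaches one block to a highest block that it knows of. It is guaranteed to know the honest blocks created up to time $t-\xi_t$, where the delays $\xi_t\ge1$ are i.i.d. Thus $\xi_t=1$ means that the node is up to date.

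In the \emph{private attack}, the adversary grows a hidden chain at rate $1-p$. Let $\delta$ be the growth rate of the honest chain minus $1-p$. Then $\delta>0$ exactly when $p$ exceeds a threshold $p_c$. In that case the hidden chain falls behind for good at a finite time $\tau_C$, which is the time studied in~\cite{DGS}.

\subsection{Adversaries on Many Branches}

Suppose that the hidden chain falls $k$ blocks behind and then overtakes the honest chain. While it was catching up, the adversary outgrew the honest nodes by about $k$ blocks. If it used the same steps to extend the honest branch in secret, it now leads by about $k$ blocks on that branch as well. It can publish the first chain, let the honest nodes move to it, and race against them with the second. The honest nodes need about $k/\delta$ steps to erase this lead, and then the adversary can try again. We call this the \emph{see-saw attack}.

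For $k\le 1/\delta$, the expected number of comebacks from a deficit of at least $k$ turns out to be of order $1/(\delta k)$. Summing over $k$ gives a total time of order $\delta^{-2}\log(1/\delta)$. Most of our work goes into showing that no adversary does better, even in the leading constant. The difficulty is that an adversary can also recruit honest nodes with stale views to the losing branch.

Using one step on several branches is possible in proof-of-stake protocols of the Ouroboros type. It is not possible under proof of work. Our upper bounds cover both settings, while our attacks need the first.

\subsection{Contributions of This Work}

\subsubsection{Results Without Delays}
For $\xi\equiv1$ and every $p\in(1/2,1)$, Section~\ref{sec:zero} gives the generating function and the exact tail decay of the worst-case time to consensus. Here $\delta=2p-1$. Starting from the root, the mean is
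\[
\frac1{\delta^2}+\frac1\delta\sum_{n\ge1}\mathsf d(n)\Bigl(\frac{1-p}{p}\Bigr)^n,
\]
where $\mathsf d(n)$ is the number of divisors of $n$. The first term is $\E\tau_C$.

\subsubsection{General Results}
Fix a delay distribution with $\E\xi<\infty$ and $\pr(\xi=1)>0$. Theorem~\ref{thm:main} shows that, as $p\downarrow p_c$, the worst-case time to consensus is asymptotically exponential with mean
\[
\bt\sim\frac{\sigma^2}{2\delta^2}\log\frac1\delta,
\]
where $\sigma^2$ is an explicit variance parameter. The bounds are uniform over the whole tail, so the worst-case tail exponent is asymptotic to $1/\bt$. If also $\E[\xi\log\xi]<\infty$, then foresight, tie-breaking and selective delivery together add only $O(\delta^{-2})$ to the mean time achieved by the see-saw attack.

Theorem~\ref{thm:gap} concerns a fixed $p$. For every $p\in(p_c,1)$, the see-saw attack has a strictly smaller tail exponent than the private attack.

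\subsection{Related Literature}

The delay model and the renewal structure of the honest chain are from Dey and Gopalan~\cite{DG} and from~\cite{DGS}. Under bounded delays, Dembo \emph{et al.}~\cite{Dembo} show that the private attack determines the security threshold, both for proof of work and for Ouroboros-type proof of stake. Cao and Guo~\cite{CG} find an optimal attack for proof of work with bounded delays.

The closest work is that of Blum, Kiayias, Moore, Quader and Russell~\cite{Blum}, whose \emph{forks} are our executions with $\xi\equiv1$. They find an optimal online adversary and an algorithm that computes the probability that a block is unsettled after $t$ steps. They also bound this probability by $\exp(-\Omega(\delta^3t))$ for small $\delta$. The see-saw attack adapts their adversary to a setting with delays and without control of ties. Kiayias, Quader and Russell~\cite{KQR} characterize settlement through \emph{Catalan slots} and extend the $\delta^3$ bound to concurrent honest leaders. Both papers work with a generating function that dominates the true one. Proposition~\ref{prop:catalan} below is due to these two papers.

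Sankagiri, Gandlur and Hajek~\cite{SGH} allow an independent random delay on each message. Under a sufficient honest-majority condition, they prove an exponent that is again cubic in the honest advantage. Ga\v zi, Ren and Russell~\cite{GRR} give numerical settlement bounds under bounded delays. To our knowledge, the true order of the exponent near the threshold was not known, even without delays.

Catalan slots are cut times of a biased random walk; see~\cite{LMW} for cut times in general. Our logarithm is related to Peres's theorem~\cite{Peres} that a symmetric walk of $n$ steps has a point of increase with probability of order $1/\log n$. We use standard arguments for geometric sums~\cite{Kal} and a Lyapunov function of the kind used for Lamperti's problem~\cite{MPW}.

\section{The Model Without Delays}\label{sec:zero}

\subsection{Model}
Let $(\omega_t)_{t\ge1}$ be i.i.d.\ $\mathrm{Ber}(p)$ with $1/2<p<1$, and put $q:=1-p$. An \emph{execution} is a growing sequence of rooted trees $(G_t)_{t\ge0}$. The tree $G_0$ is a single honest vertex, and each vertex is labeled by the time of its creation. Write $\hH_t$ for the largest height of an honest vertex of $G_t$. The rules are as follows.
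\begin{itemize}
\item[(A)] If $\omega_t=0$, finitely many adversarial vertices are added, each as a child of a vertex of $G_{t-1}$.
\item[(H)] If $\omega_t=1$, one honest vertex is added, as a child of a vertex of height at least $\hH_{t-1}$.
\end{itemize}
An \emph{adversary} is any measurable rule that selects an execution. It may depend on the entire driving sequence, including its future. The freedom in (H) models the adversary's ability to reveal blocks and to break ties.

A vertex of $G_t$ is \emph{viable at time $t$} if its height is at least $\hH_t$, so that an up-to-date node could be made to adopt it. We count each vertex among its own ancestors and descendants. For an integer $s\ge0$, the \emph{time to consensus} from time $s$ is
\begin{equation}\label{eq:tau}
\tau_s:=\inf\left\{t\ge0:\ \begin{array}{l}\text{some vertex with label greater than $s$ is an ancestor of}\\ \text{every vertex that is viable at some time $t'\ge s+t$}\end{array}\right\}.
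\end{equation}
From time $s+\tau_s$ on, all viable chains agree about the blocks created up to time $s$.

In this section we write
\[
X_t:=\sum_{i=1}^t(2\omega_i-1),\qquad \rho_t:=\max_{j\le t}X_j-X_t,\qquad \delta:=p-q,\qquad z:=q/p.
\]
The private attack ends at time $\tau_C:=1+\sup\{t:X_t\le0\}$.

\subsection{The Worst-Case Time to Consensus}
Call $c\ge1$ a \emph{Catalan time} if $X_j<X_c\le X_t$ whenever $j<c\le t$. Let $s+\tau_s^*$ be the first Catalan time after $s$. It is a.s.\ finite, as the proof of Theorem~\ref{thm:gf} shows. We include a proof of the next result to match it to definition~\eqref{eq:tau}.

\begin{proposition}[\cite{Blum,KQR}]\label{prop:catalan}
Every execution has $\tau_s\le\tau_s^*$. Equality holds for an adversary that uses only the past.
\end{proposition}

\begin{proof}
Let $c=s+\tau^*_s$, and let $v$ be the honest vertex with label $c$. Suppose that $t\ge c$ is the first time at which some viable vertex $y$ does not descend from $v$. All honest vertices with labels in $[c,t]$ descend from $v$, so the last honest ancestor of $y$ has a label $j<c$. Since $\hH$ grows at each honest step, the height of $y$ is at most $\hH_t-(X_t-X_j)<\hH_t$. This is a contradiction.

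For the converse, the adversary maintains two \emph{tips}, which coincide up to time $s$. At an adversarial step, each tip is replaced by a new child. After time $s$ these two children are distinct. At an honest step $t$, the adversary selects the lower tip if it has height $\hH_{t-1}$ and the other tip is strictly higher. Otherwise it selects a highest tip. The honest vertex is attached to the ancestor of the selected tip at height $\hH_{t-1}$, and it replaces that tip if it is higher. The tips never have a common ancestor with label greater than $s$.

The higher tip has height $\hH_t+\rho_t$. Write $\hH_t+\mu_t$ for the height of the lower one. Then $\mu_s\ge0$. For $t\ge s$ we have $\mu_{t+1}-\mu_t=X_t-X_{t+1}$, except that $\mu$ stays at $0$ at an honest step if $\mu_t=0<\rho_t$.

Suppose that $\mu_{c-1}<0$, and let $j\in[s,c-1)$ be the last time before $c$ with $\mu_j\ge0$. Then $\mu_j=\rho_j=0$, and $X_j-X_t=\mu_t<0$ for $j<t<c$. Hence $j+1$ is a Catalan time in $(s,c)$, which is impossible. So both tips are viable at time $c-1$, and $\tau_s\ge c-s$.
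\end{proof}

For $0<x<(2\sqrt{pq})^{-1}$, define
\[
b=b(x):=\frac{1-\sqrt{1-4pqx^2}}{2qx},\qquad w:=zb^2<1.
\]
The first passage times of $X$ to $1$ and to $-1$ have generating functions $b$ and $zb$, respectively. Counting the returns from $1$ to $0$ gives $\E x^{\tau_C}=(1-z)b/(1-w)$.

\begin{theorem}\label{thm:gf}
In the model without delays, for $1/2<p<1$ and $0<x<1$,
\[
\E x^{\tau_s^*}=\E\bigl[b^{\rho_s}\bigr]\cdot\frac{(1-z)b}{1-w}\cdot\Biggl(1+(1-b)\sum_{j\ge1}\frac{w^j}{1-bw^j}\Biggr)^{-1}.
\]
\end{theorem}

\begin{proof}
After time $s$, the walk needs $\rho_s$ upward passages to return to its running maximum. No Catalan time occurs meanwhile, and the later Catalan times are those of the restarted walk. We may therefore take $s=0$.

The first candidate for a Catalan time is the first passage to $1$. A candidate at level $n$ is Catalan if and only if the walk never returns to $n-1$, which has probability $1-z$. A return to $n-1$ also rules out every record set before it. The next candidate is then the first new record after the return. Thus
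\[
\E x^{\tau_0^*}=\frac{(1-z)b}{1-\Phi(x)},
\]
where $\Phi$ is the defective generating function of the time from one candidate to the next.

Stop $X$ when it first hits $k\ge0$ or $-1$. Let $u_k$ and $u_k'$ be the generating functions of the stopping time on these two events. The strong Markov property gives $b^k=u_k+u_k'b^{k+1}$ and $zb=u_k'+u_k(zb)^{k+1}$. Hence
\[
u_k=\frac{(1-w)b^k}{1-w^{k+1}}.
\]
The next candidate is $k+1$ levels higher exactly when the first return to $n-1$ falls between the first passages to $n+k$ and $n+k+1$. Therefore
\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_{k\ge0}(bu_k-u_{k+1})=(1-w)^2\sum_{k\ge1}\frac{(bw)^k}{(1-w^k)(1-w^{k+1})}.
\end{equation}
For $x<1$ we can rearrange the first sum and expand $(1-w^{k+1})^{-1}$ as a geometric series. This gives
\begin{equation}\label{eq:Phi2}
1-\Phi(x)=(1-b)\sum_{k\ge0}u_k=(1-w)\Biggl(1+(1-b)\sum_{j\ge1}\frac{w^j}{1-bw^j}\Biggr),
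\end{equation}
which proves the formula.
\end{proof}

\subsection{Mean and Tail Decay}

\begin{corollary}\label{cor:zero}
In the model without delays, for $1/2<p<1$,
\[
\E\tau_C=\frac1{\delta^2},\qquad \E\tau_0^*=\frac1{\delta^2}+\frac1\delta\sum_{n\ge1}\mathsf d(n)z^n.
\]
Moreover, the equation
\[
(b-1)\sum_{j\ge1}\frac{z^jb^{2j}}{1-z^jb^{2j+1}}=1
\]
has a unique solution $b_*\in(1,z^{-1/3})$. With $x_*:=b_*/(p+qb_*^2)$, we have $\pr(\tau_s^*>t)\sim C_s x_*^{-t}$ as $t\to\infty$ through the integers, for some $C_s>0$.
\end{corollary}

\begin{proof}
For the means, differentiate at $x=1$. Use $b'(1)=1/\delta=(1+z)/(1-z)$ and $\sum_{j\ge1}z^j/(1-z^j)=\sum_{n\ge1}\mathsf d(n)z^n$.

Formula~\eqref{eq:Phi} holds for all $0<x<(2\sqrt{pq})^{-1}$, that is, for $0<b<z^{-1/2}$. It shows that $\Phi$ is finite for $b<z^{-1/3}$ and tends to infinity as $b\uparrow z^{-1/3}$. Since $\Phi(1)=z<1$, there is a unique $x_*>1$ with $\Phi(x_*)=1$, and it lies inside the disc of convergence. Identity~\eqref{eq:Phi2} extends analytically to $b<z^{-1/3}$ and gives the stated equation. The coefficients of $x^3$ and $x^5$ in $\Phi$ are positive. So $x_*$ is the only zero of $1-\Phi$ in $|x|\le x_*$, and it is simple. The tail asymptotics follow.
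\end{proof}

Theorem~\ref{thm:main} will show that $\log x_*\sim2\delta^2/\log(1/\delta)$ as $\delta\downarrow0$.

\subsubsection{Numerical Evaluation}
For $p=0.7$ we get $b_*\approx1.219$ and a tail exponent $\log x_*\approx0.062$. The private attack has exponent $-\log(2\sqrt{pq})\approx0.087$. The means from the root are about $9.05$ and $6.25$ steps. The logarithm dominates only very close to the threshold, so at such values of $p$ one should use Corollary~\ref{cor:zero} rather than the asymptotic formula.

\section{General Model and Main Results}\label{sec:model}

\subsection{Stochastic Growth Process Model}
Let $(\xi_t)_{t\ge1}$ be i.i.d.\ with values in $\{1,2,\dots\}$ and independent of $(\omega_t)$. We assume throughout that
\begin{equation}\label{eq:ass}
\E\xi<\infty\qquad\text{and}\qquad\pr(\xi=1)>0.
\end{equation}
Rule (H) is replaced by the following one.
\begin{itemize}
\item[(H$'$)] If $\omega_t=1$, one honest vertex is added, as a child of a vertex of $G_{t-1}$ of height at least $\hH_{(t-\xi_t)_+}$.
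\end{itemize}
Adversaries, viability and $\tau_s$ are defined as before. The growth process of~\cite{DGS} is one such execution.

Our lower bounds need much less freedom. A \emph{broadcast adversary} uses only the past. Its only influence on honest nodes is to \emph{publish} a vertex, which makes that vertex and its ancestors known to everyone from the next step on. The honest node at time $t$ sees the published vertices and the honest vertices of $G_{(t-\xi_t)_+}$. It extends the highest of these, and breaks ties in favor of the oldest, as in~\cite{DGS}. The see-saw attack, defined in Section~\ref{sec:lower}, is a broadcast adversary that adds at most two vertices per step.

\subsection{Renewal Structure}
Put $T_0:=0$ and
\[
T_n:=\min\{t>T_{n-1}:\ \omega_t=1,\ \xi_t\le t-T_{n-1}\}.
\]
We call $(T_{n-1},T_n]$ the $n$-th \emph{round}. Rounds are the service periods of the queue in~\cite{DGS}. Let $R_n$ be the length of the $n$-th round, $J_n$ its number of adversarial steps, and $\Xi_n$ the largest $\xi_t$ in it. The triples $(R_n,J_n,\Xi_n)$ are i.i.d. By (H$'$), every execution satisfies
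\begin{equation}\label{eq:growth}
\hH_{T_n}\ge\hH_{T_{n-1}}+1.
\end{equation}

Let $H_t$ be the number of rounds completed by time $t$, and $A_t$ the number of adversarial steps. Define
\[
S_n:=H_{T_n}-A_{T_n}=\sum_{i=1}^n(1-J_i),\qquad \tau_C:=1+\sup\{t:H_t\le A_t\}.
\]
Up to conventions about ties and the initial state, $\tau_C$ is the time to consensus of~\cite{DGS}. Put
\[
\delta:=\frac1{\E R}-(1-p).
\]
Wald's identity gives $\E(1-J)=\delta\E R$. The mean $\E R=\sum_{r\ge0}\prod_{i=1}^r(1-p\pr(\xi\le i))$ is smooth and decreasing in $p$, and it is at least $1/p$. So $\delta$ has a unique zero $p_c\in[1/2,1)$, and $\delta\sim\delta'(p_c)(p-p_c)$ with $\delta'(p_c)\ge1$.

For $\gamma,\vt\ge0$, summing over the length of a round gives
\begin{equation}\label{eq:Lambda}
\Lambda(\gamma,\vt):=\E e^{\gamma R+\vt(J-1)}
=e^{-\vt}\sum_{r\ge1}e^{\gamma r}\,p\pr(\xi\le r)\prod_{i=1}^{r-1}\bigl(qe^{\vt}+p\pr(\xi>i)\bigr).
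\end{equation}
This is finite when $qe^{\gamma+\vt}<1$ and tends to infinity as $qe^{\gamma+\vt}\uparrow1$. By convexity, for $p\in(p_c,1)$ there is a unique $\eta>0$ with $\Lambda(0,\eta)=1$. In the notation of~\cite{DGS}, $e^{-\eta}=z_*$.

\subsection{Main Results}
Let $\sigma^2$ be the value of $\operatorname{Var}(J)/\E R$ at $p=p_c$. For $\xi\equiv1$ it equals $1$. Lemma~\ref{lem:scales} shows that $\eta\sim2\delta/\sigma^2$ as $p\downarrow p_c$. For $\eta<1$, define
\[
\bt:=\frac{\log(1/\eta)}{\eta\delta}\sim\frac{\sigma^2}{2\delta^2}\log\frac1\delta,
\qquad
\cE:=1+\E\bigl[\xi\log\min(\xi,1/\eta)\bigr].
\]
By dominated convergence, $\cE=o(\log(1/\eta))$. If $\E[\xi\log\xi]<\infty$, then $\cE=O(1)$.

\begin{theorem}\label{thm:main}
Fix a delay distribution satisfying~\eqref{eq:ass}, and let $p\downarrow p_c$. The following hold with error terms that are uniform in $s\ge0$, in $t\ge0$ and in the adversary.
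\begin{enumerate}
\item[(a)] For every adversary,
\[
\pr(\tau_s>t)\le(1+o(1))\,e^{-(1-o(1))t/\bt},\qquad \E\tau_s\le\bt+O(\cE\delta^{-2}).
\]
\item[(b)] For the see-saw attack,
\[
\pr(\tau_s>t)\ge(1-o(1))\,e^{-(1+o(1))t/\bt},\qquad \E\tau_s\ge\bt-O(\delta^{-2}).
\]
\item[(c)] For the private attack, $\E\tau_C=O(\delta^{-2})$.
\end{enumerate}
In particular, under the see-saw attack, $\tau_s/\bt$ converges in distribution to an exponential variable of mean one.
\end{theorem}

\begin{theorem}\label{thm:gap}
Assume~\eqref{eq:ass} and fix $p\in(p_c,1)$. There are constants $0<\gamma'<\gamma_C$ such that $\pr(\tau_C>t)=O(e^{-\gamma_Ct})$, while the see-saw attack has $\pr(\tau_s>t)\ge e^{-\gamma't}$ for all $s$ and all large $t$.
\end{theorem}

\begin{remark}
Part (a) fails without the condition $\pr(\xi=1)>0$. Suppose that $\xi\ge2$ a.s.\ and that two branches both have height $\hH_{t-1}$. If an honest vertex extends one of them at time $t$, then step $t+1$ may extend the other, whether that step is honest or adversarial. Repeating this gives $\tau_0=\infty$ for every $p$.
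\end{remark}

\section{Distributions of the Rounds, the Ladder Times and the Lead}\label{sec:dist}

In this section and the next, $p>p_c$ is sufficiently close to $p_c$. In particular, $q\ge(1-p_c)/2$. The letters $c$ and $C$ denote positive constants that depend only on the distribution of $\xi$ and may change from line to line.

\subsection{The Rounds}
Call step $t$ \emph{prompt} if $\omega_t=1$ and $\xi_t=1$. A prompt step always ends the current round, and $R=1$ exactly when the first step is prompt. Each step is prompt with probability at least $\pr(\xi=1)/2$. Fix $c_0\in(0,1]$ with $e^{4c_0}(1-\pr(\xi=1)/2)<1$. The waiting time $V$ for a prompt step then satisfies $\E e^{4c_0V}\le C$, and $J<R\le V$.

\begin{lemma}\label{lem:bad}
Let $\eps(d):=e^{-c_0d}+\pr(2\xi>d)$. Then $\E[e^{2c_0R};\,\Xi+J>d]\le C\eps(d)$ for all $d\ge1$.
\end{lemma}

\begin{proof}
If $\Xi+J>d$, then either $R>d/2$, or $\xi_t>d/2$ for some $t\le R$. The first case contributes at most $e^{-c_0d}\E e^{4c_0R}$. For the second, let $V_t$ be the first prompt step other than $t$. It is independent of $\xi_t$ and stochastically at most $V+1$. Also $R\le V_t$. So the second case contributes at most
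\[
\pr(2\xi>d)\sum_{t\ge1}\E[e^{2c_0V_t};\,V_t\ge t]\le C\pr(2\xi>d)\sum_{t\ge1}e^{-2c_0t}.\qedhere
\]
\end{proof}

\subsection{The Ladder Times}
The walk $S$ has positive drift and moves up by at most one. A \emph{ladder epoch} is a time $T_n$ such that $S_n>S_j$ for all $j<n$; this includes $T_0=0$. The gaps between ladder epochs are i.i.d.\ copies of a variable $\Theta$, the number of steps that $S$ needs to gain one level. By Wald's identity, $\E\Theta=1/\delta$.

If $\gamma,\vt\ge0$ and $\Lambda(\gamma,\vt)\le1$, then $e^{\gamma T_n-\vt S_n}$ is a supermartingale. Both $\Theta$ and $\tau_C$ are times $T_n$ at which $S_n=1$. Optional stopping and the maximal inequality therefore give
\begin{equation}\label{eq:super}
\E e^{\gamma\Theta}\le e^{\vt},\qquad \pr(\tau_C\ge t)\le e^{\vt-\gamma t}.
\end{equation}

\begin{lemma}\label{lem:scales}
There are constants $c_1,C_0>0$ for which the following hold.
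\begin{enumerate}
\item[(i)] As $p\downarrow p_c$, $\eta\sim2\delta/\sigma^2$.
\item[(ii)] With $\gamma_1:=c_1\eta^2$, we have $\Lambda(\gamma_1,\vt)\le1$ for $\vt\in[\eta/4,\eta/2]$. Moreover, $\E e^{\gamma_1\Theta}\le e^{\eta/2}$ and $\E\Theta^2\le C\eta^{-3}$.
\item[(iii)] If $0<\vt\le c\eta$, then $\gamma:=\delta\vt-C_0\vt^2$ is positive and $\E e^{\gamma\Theta}\le e^{\vt}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivatives of $\Lambda$ of order at most three are bounded by $C$ on $\{\gamma+\vt\le c_0\}$. Thus
\[
\Lambda(0,\vt)=1-\vt\delta\E R+\tfrac12\vt^2\E(J-1)^2+O(\vt^3).
\]
The moments are continuous in $p$ by~\eqref{eq:Lambda}, and $\E J=1$ at $p_c$. This gives (i).

Next, $\partial_\vt^2\Lambda(0,\vt)\ge\pr(J\ge2)\ge q^2$. Hence $\Lambda(0,\vt)\le1-\frac12q^2\vt(\eta-\vt)$ on $[0,\eta]$. Since $\partial_\gamma\Lambda\le C$, the first claim in (ii) holds for small $c_1$. The second follows from~\eqref{eq:super}, and the third from $\frac12\gamma_1^2\E\Theta^2\le e^{\eta/2}-1$.

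Finally, $\Lambda(\gamma,\vt)\le1+(\gamma-\delta\vt)\E R+C\vt^2$ for $0\le\gamma\le\vt\le c_0/2$. Together with (i) and~\eqref{eq:super}, this gives (iii).
\end{proof}

Part (ii) and~\eqref{eq:super} prove Theorem~\ref{thm:main}(c).

\begin{lemma}\label{lem:wait}
Let $s+U_s$ be the first ladder epoch at or after $s$. Then $\E e^{\gamma_1U_s}\le C$ for all $s$.
\end{lemma}

\begin{proof}
Lorden's inequality~\cite{Lorden} bounds the expected number of renewal epochs in an interval of length $\ell$ by $\ell/\E\Theta+\E\Theta^2/(\E\Theta)^2$. For $\ell=1/\gamma_1$ this is at most $C/\eta$. Let $r_j$ be the probability that $j$ is a ladder epoch. Decomposing according to the last ladder epoch before $s$, we get
\[
\E e^{\gamma_1U_s}-1=\sum_{j<s}r_j\E\bigl(e^{\gamma_1(\Theta-s+j)}-1\bigr)_+
\le\bigl(\E e^{\gamma_1\Theta}-1\bigr)\sum_{j<s}r_je^{-\gamma_1(s-j)}\le(e^{\eta/2}-1)\frac C\eta.\qedhere
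\]
\end{proof}

\begin{lemma}\label{lem:ruin}
For $k\ge1$, let $\chi_k:=\pr(\inf_nS_n\le-k-1)$. Then $e^{-\eta(k+C)}\le\chi_k\le e^{-\eta k}$.
\end{lemma}

\begin{proof}
Stop the martingale $e^{-\eta S_n}$ when $S_n\le-k-1$ for the first time. Before that time it is bounded, and if it is never stopped it tends to zero. Hence $1=\chi_ke^{\eta(k+1)}\E[e^{\eta O}\mid\text{stopped}]$, where $O\ge0$ is the overshoot. The conditional law of $O$ is a mixture of the laws of $J-j$ given $J\ge j$, with $j\ge2$. On $\{J\ge j\}$, the excess $J-j$ is at most the wait for a prompt step after the $j$-th adversarial step. So the conditional expectation lies between $1$ and $\E e^{\eta V}\le e^{C\eta}$.
\end{proof}

\subsection{The Lead}
The following Markov chain will bound the lead of one branch over all others from below. Fix an integer $d_0\ge1$, and let
\begin{equation}\label{eq:D}
D_{n+1}:=D_n+1-W_{n+1},\qquad
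W_{n+1}:=\begin{cases}J_{n+1}&\text{if }\Xi_{n+1}+J_{n+1}\le D_n+d_0,\\ R_{n+1}&\text{otherwise.}\end{cases}
\end{equation}
Thus, whenever a node in a round might be stale enough to help the adversary, the whole round is credited to the adversary. Write $\pr_k$ for the law with $D_0=k\ge1$. Put
\[
\nu:=\inf\{n:D_n\le0\},\qquad K:=\sup_{n<\nu}D_n,\qquad \pi:=\pr_1(\nu=\infty).
\]
The next lemma absorbs the stale nodes into a change of scale. This change does not depend on $p$ and is asymptotically the identity.

\begin{lemma}\label{lem:lyap}
There are $d_0$ and $f:\mathbb Z\to\mathbb R$, depending only on the law of $\xi$, with the following properties. We have $f(0)=0$, the increments of $f$ lie in $[1/2,1]$, and
\begin{equation}\label{eq:f}
k-f(k)\le C\E[\xi\min(\xi,k)]\qquad(k\ge1).
\end{equation}
Moreover, $e^{-\eta f(D_n)}$ and $e^{\gamma_1T_n-\eta f(D_n)/2}$, stopped at $\nu$, are supermartingales.
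\end{lemma}

\begin{proof}
Let $C_1$ be a constant to be chosen below, independently of $d_0$. Define $f$ by $f(0)=0$ and
\[
g_d:=f(d+1)-f(d)=1-C_1\sum_{y>d_0+\max(d,0)}\eps(y).
\]
Since $\E\xi<\infty$, the sequence $\eps$ is summable. So we can take $d_0$ large enough that $g_0\ge1/2$. Then $f$ is convex with increments in $[1/2,1]$. Also $k-f(k)\le C_1\sum_{y\ge1}\min(y,k)\eps(y)$, which gives~\eqref{eq:f}.

Let $(\gamma,\vt)$ be $(0,\eta)$ or $(\gamma_1,\eta/2)$, and consider one step from a state $d\ge1$. Put
\[
\Delta:=f(d+1-W)-f(d),\qquad \Delta_0:=f(d+1-J)-f(d),\qquad \eps:=\eps(d+d_0).
\]
We have $-\Delta\le R$ and $0\le\Delta_0-\Delta\le R\,\ind\{\Xi+J>d+d_0\}$. Since $\gamma+\vt\le c_0$ near $p_c$, Lemma~\ref{lem:bad} gives
\[
\E e^{\gamma R-\vt\Delta}-\E e^{\gamma R-\vt\Delta_0}\le\vt\E[Re^{c_0R};\,\Xi+J>d+d_0]\le C\vt\eps,
\]
where $C$ depends on neither $C_1$ nor $d_0$.

On the other hand, $g_d-g_{d-1}=C_1\eps$, so convexity gives $\Delta_0\ge g_d(1-J)+C_1\eps\,\ind\{J\ge2\}$. On $\{J\ge2\}$ we have $e^{\gamma R+\vt g_d(J-1)}\ge1$. Therefore
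\[
\E e^{\gamma R-\vt\Delta_0}\le\Lambda(\gamma,\vt g_d)-(1-e^{-\vt C_1\eps})\pr(J\ge2)\le\Lambda(\gamma,\vt g_d)-\tfrac12q^2C_1\vt\eps.
\]
Choose $C_1$ so that $q^2C_1/2\ge C$ for all $q\ge(1-p_c)/2$. Then $\E e^{\gamma R-\vt\Delta}\le\Lambda(\gamma,\vt g_d)$. This is at most $1$: by convexity of $\Lambda(0,\cdot)$ in the first case, and by Lemma~\ref{lem:scales}(ii) in the second.
\end{proof}

From now on $d_0$ and $f$ are fixed. The bounds below carry a factor $\pi$. This factor will cancel, so we never need its precise value.

\begin{lemma}\label{lem:lead}
We have $\pi\ge c\eta$. If $0<\vt\le c\eta$ and $0\le\gamma\le\delta\vt$, then
\begin{align}
\tfrac13\E_1\bigl[e^{3(\gamma T_\nu+\vt|D_\nu|)}-1;\ \nu<\infty\bigr]&\le C\pi\,\frac\vt\eta,\label{eq:lead1}\\
\tfrac13\E_1\bigl[e^{3\vt K}-1;\ \nu<\infty\bigr]&\le\pi\,\frac\vt\eta\Bigl(\log\frac1\eta+C\cE\Bigr).\label{eq:lead2}
\end{align}
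\end{lemma}

\begin{proof}
Let $\psi_k:=\pr_k(\nu<\infty)$. The first supermartingale gives $\psi_k\le e^{-\eta f(k)}$. In particular, $\pi\ge1-e^{-\eta/2}$.

Let $Y:=\gamma_1T_\nu+\eta|D_\nu|/4$. The second supermartingale gives $\E_1[e^Y;\nu<\infty]\le1$, that is, $\E_1[e^Y-1;\nu<\infty]\le\pi$. We have $3(\gamma T_\nu+\vt|D_\nu|)\le\kappa Y$ with $\kappa=C\vt/\eta\le1$. Since $e^{\kappa Y}-1\le\kappa(e^Y-1)$, this proves~\eqref{eq:lead1}.

The chain moves up by at most one, so it visits $k$ before $\nu$ whenever $K\ge k$. By the strong Markov property, $\pr_1(K\ge k,\nu<\infty)=\pr_1(K\ge k)\psi_k$ and $\pi\ge\pr_1(K\ge k)(1-\psi_k)$. Hence
\[
\pr_1(K\ge k,\ \nu<\infty)\le\frac{\pi\psi_k}{1-\psi_k}\le\frac{\pi}{e^{\eta f(k)}-1}.
\]
By summation by parts, the left side of~\eqref{eq:lead2} is at most
\[
\pi\vt\sum_{k\ge1}\frac{e^{3\vt k}}{e^{\eta f(k)}-1}.
\]
We may assume $\vt\le\eta/12$, and we know $f(k)\ge k/2$. The terms with $k>1/\eta$ are then at most $Ce^{-\eta k/4}$, and they sum to at most $C/\eta$. Each term with $k\le1/\eta$ is at most
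\[
\frac{1+C\eta k}{\eta f(k)}\le\frac1{\eta k}+\frac{2(k-f(k))}{\eta k^2}+C.
\]
Now use~\eqref{eq:f} and $\sum_{k\le1/\eta}\min(\xi,k)/k^2\le2+\log\min(\xi,1/\eta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Matching Bounds}

\subsection{The Upper Bound}
We look for a pattern in the driving sequence that forces consensus in every execution. The search starts from ladder epochs, where the adversary has no hidden lead.

\begin{lemma}\label{lem:reach}
If $\lambda$ is a ladder epoch, then in every execution all vertices of $G_\lambda$ have height at most $\hH_\lambda$.
\end{lemma}

\begin{proof}
Let $\lambda=T_n$, and let $y\in G_\lambda$ be adversarial. Its last honest ancestor has a label in $[T_j,T_{j+1})$ for some $j<n$. By~\eqref{eq:growth}, the height of that ancestor is at most $\hH_\lambda-(n-j-1)$. The rest of the path to $y$ has at most $J_{j+1}+\dots+J_n=(n-j)-(S_n-S_j)\le n-j-1$ vertices.
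\end{proof}

Put $n_0:=d_0+1$. A \emph{trial} starts at a ladder epoch $\lambda$. It is \emph{launched} if the next $n_0$ steps are prompt, which has probability $\alpha\ge c$. In that case we run the chain~\eqref{eq:D} from $D_0=1$ on the subsequent rounds. The trial \emph{succeeds} if $\nu=\infty$, and otherwise it \emph{fails} when the chain is stopped. A trial that is not launched fails at the end of its $n_0$-th round. After a failure, the next trial starts at the next ladder epoch. Let $\zeta$ be the time from the start of a failed trial to the start of the next one. By the strong Markov property, the trials are i.i.d.

\begin{lemma}\label{lem:cert}
Suppose that the trial started at $\lambda$ succeeds. Then in every execution, the vertex $v$ with label $\lambda+1$ is an ancestor of every vertex that is viable at a time $t\ge\lambda+1$.
\end{lemma}

\begin{proof}
Put $h:=\hH_\lambda$. Let $a_t$ be the largest height of a vertex of $G_t$ that does not descend from $v$. We must show that $a_t<\hH_t$ for $t>\lambda$. By Lemma~\ref{lem:reach}, the $n_0$ prompt steps create a path that starts at $v$ and has heights $h+1,\dots,h+n_0$. During these steps $a_t=h$.

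Renumber the rounds so that $T_{-n_0}=\lambda$. By~\eqref{eq:growth}, $\hH_{T_n}\ge h+n_0+n$ for $n\ge-n_0$. We claim that
\begin{equation}\label{eq:inv}
a_{T_n}\le h+n+1-D_n\qquad(n\ge0).
\end{equation}
This holds for $n=0$. Assume it for $n$, and drop the index $n+1$ from $R,J,\Xi,W$. It suffices to show that $a$ grows by at most $W$ in round $n+1$. If $W=R$ this is clear, because $a$ grows by at most one per step.

Otherwise $\Xi+J\le D_n+d_0\le n+n_0$. Each round lasts at least one step, so an honest step $t$ of this round has $t-\xi_t\ge T_n+1-\Xi\ge T_{n+1-\Xi}$. The parent of the new vertex therefore has height at least
\[
h+n_0+n+1-\Xi\ge h+n+2-D_n+J>a_{T_n}+J.
\]
By induction over the steps of the round, every honest vertex of the round descends from $v$, and $a$ grows only at the $J$ adversarial steps. This proves~\eqref{eq:inv}.

Since $D_{n+1}\ge1$ and $n_0\ge2$, we conclude that $a_t\le h+n+1<\hH_t$ for $T_n\le t\le T_{n+1}$.
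\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Start the first trial at $s+U_s$, and let $Z$ be the sum of the durations $\zeta$ of the failed trials. By Lemma~\ref{lem:cert}, every execution satisfies
\begin{equation}\label{eq:pathwise}
\tau_s\le U_s+Z+1,
\end{equation}
and $U_s$ and $Z$ are independent.

Let $0<\vt\le c\eta$ and $\gamma=\delta\vt-C_0\vt^2$. Then $\gamma\le\vt$, and $\E e^{\gamma\Theta}\le e^\vt$ by Lemma~\ref{lem:scales}(iii). If a trial is not launched, the next one starts by the time $S$ has gained $n_0+1$ levels. Hence
\[
\E[e^{\gamma\zeta}-1;\ \text{not launched}]\le e^{\vt(n_0+1)}-1\le C\vt.
\]
Now suppose that a launched trial fails. The increments of $S$ are at least those of $D$. So at the time of failure, $S$ is at most $K+|D_\nu|$ below its running maximum. The next trial starts after at most $K+|D_\nu|+1$ fresh copies of $\Theta$. Thus
\[
\E[e^{\gamma\zeta}-1;\ \text{launched and failed}]
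\le\alpha\E_1\bigl[e^{\vt(n_0+1)+(\gamma T_\nu+\vt|D_\nu|)+\vt K}-1;\ \nu<\infty\bigr].
\]
Apply $e^{y_1+y_2+y_3}-1\le\frac13\sum_i(e^{3y_i}-1)$ and Lemma~\ref{lem:lead}. Since $\alpha\pi\ge c\eta$, the terms of order $\vt$ are at most $C\alpha\pi\vt/\eta$. We obtain
\[
\E[e^{\gamma\zeta}-1;\ \text{failed}]\le\alpha\pi\,\frac\vt\eta\,L,\qquad L:=\log\frac1\eta+C_2\cE,
\]
where $C_2$ does not depend on $\vt$.

Take $\vt=\eta/L$, which is allowed because $L\to\infty$. A trial fails with probability $1-\alpha\pi$, so $\E[e^{\gamma\zeta};\text{failed}]\le1$. Therefore $e^{\gamma(\zeta_1+\dots+\zeta_n)}\ind\{\text{the first $n$ trials fail}\}$ is a supermartingale. The maximal inequality gives $\pr(Z>t)\le e^{-\gamma t}$ for all real $t$. For this choice of $\vt$,
\[
\frac1\gamma=\frac{L+O(1)}{\eta\delta}=\bt+O(\cE\delta^{-2})=(1+o(1))\bt.
\]
In particular, $\gamma/\gamma_1\to0$. Lemma~\ref{lem:wait} and Jensen's inequality then give $\E e^{\gamma(U_s+1)}=1+o(1)$ and $\E U_s=O(\delta^{-2})$. Both claims now follow from~\eqref{eq:pathwise}.
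\end{proof}

\subsection{The See-Saw Attack}\label{sec:lower}
Call a vertex \emph{public} if it is honest or published. Call a time \emph{clean} if an honest vertex has just been created and is strictly higher than every other public vertex. Restart the rounds at a clean time. As long as nothing more is published, $\hH$ grows by one exactly at the end of each round. Because ties go to the oldest vertex, each of these record vertices is a child of the previous one. The end of each round is again clean.

The adversary does nothing until the first time after $s$ at which $\hH$ grows. This time is clean. The parent $y$ of the new vertex is the oldest vertex of height $\hH_s$, so its label is at most $s$. The adversary maintains a \emph{rival} vertex, initially $y$. To extend the rival means to give it a child, which becomes the rival. The \emph{margin} is the height of the rival minus $\hH$. An \emph{attempt} starts at a clean time with margin $-1$ and has three phases.

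\begin{enumerate}
\item \textbf{Chase.} Let $v$ be the honest vertex just created, and restart $T$ and $S$. At each of its steps, the adversary extends the rival and also adds a child to a highest descendant of $v$. After $n$ rounds the margin is $-1-S_n$. The chase ends after round $N:=\inf\{n:S_n\le-2\}$. If $N=\infty$, the attack goes no further.

\item \textbf{Switch.} The rival is now higher than every public vertex, and the adversary publishes it. It then waits for the next honest step. That step extends the published vertex whatever its delay, and so gives a clean time. A highest descendant of $v$ becomes the new rival.

\item \textbf{Coast.} The adversary extends the new rival in private until the margin drops to $-1$. This happens at a clean time, and the next attempt begins.
\end{enumerate}

On $\{N<\infty\}$, let $M:=1+\max_{n\le N}S_n$, with the maximum attained after round $j$. The record vertex of that round descends from $v$, and each later adversarial step raises the highest descendant of $v$. So when the chase ends, $v$ has a descendant of height at least $\hH+S_j-S_N$. The old rival has height $\hH-1-S_N$, which is at least $M$ lower. The coast therefore starts with margin at least $M-1$. It lasts at least
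\[
\zeta':=\Theta_1+\dots+\Theta_M
\]
steps, where the $\Theta_i$ are copies of $\Theta$, independent of each other and of the past.

Just before the last step of a coast, the rival and the honest record vertex are both viable. Their last common ancestor is $y$. Hence
\begin{equation}\label{eq:lower}
\tau_s\ge Z':=\text{the sum of $\zeta'$ over the attempts with $N<\infty$}.
\end{equation}
The contributions of successive attempts are i.i.d., so $Z'$ is a geometric sum whose law does not depend on $s$. Restarting the sum when it first exceeds $t$ gives
\begin{equation}\label{eq:supermult}
\pr(Z'>t+t')\ge\pr(Z'>t)\pr(Z'>t')\qquad(t,t'\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\pi':=\pr(N=\infty)>0$. The walk $S$ tends to infinity and moves up by at most one. Apply the strong Markov property at its first visit to $k-1$, on the event that this visit precedes $N$. This gives
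\[
\pr(N<\infty,\ M\ge k)=\pi'm_k,\qquad m_k:=\frac{\chi_k}{1-\chi_k}.
\]
By Lemma~\ref{lem:ruin}, $(e^{\eta(k+C)}-1)^{-1}\le m_k\le(e^{\eta k}-1)^{-1}$. Hence
\begin{equation}\label{eq:mk}
\sum_{k\ge1}m_k=\frac{\log(1/\eta)+O(1)}{\eta},\qquad\sum_{k\ge1}km_k=O(\eta^{-2}).
\end{equation}
It follows that
\[
\E Z'=\frac{\E\Theta\cdot\E[M;N<\infty]}{\pi'}=\frac1\delta\sum_{k\ge1}m_k=\bt+O(\delta^{-2}).
\]

For the distribution, fix $u>0$ and let $\beta:=\E e^{-u\Theta/\bt}$. Since $\E\Theta=1/\delta$ and $\E\Theta^2\le C\eta^{-3}$, we have $1-\beta\sim u/(\delta\bt)=u\eta/\log(1/\eta)$. By~\eqref{eq:mk} and $1-\beta^{k-1}\le k(1-\beta)$,
\[
\E e^{-uZ'/\bt}=\frac{\pi'}{1-\E[\beta^M;N<\infty]}
=\Biggl(1+(1-\beta)\sum_{k\ge1}\beta^{k-1}m_k\Biggr)^{-1}\longrightarrow\frac1{1+u}.
\]
So $\pr(Z'>r\bt)\to e^{-r}$ for each $r>0$. By~\eqref{eq:supermult},
\[
\pr(Z'>t)\ge\pr(Z'>r\bt)^{1+t/(r\bt)}\qquad\text{for all }t\ge0.
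\]
Let $r\downarrow0$ sufficiently slowly as $p\downarrow p_c$, and use~\eqref{eq:lower}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}: Tail Exponents}

Fix $p\in(p_c,1)$. The construction of the see-saw attack did not require $p$ to be near $p_c$. By~\eqref{eq:Lambda}, the set $\{\gamma,\vt\ge0:\Lambda(\gamma,\vt)\le1\}$ is compact and lies in the region where $\Lambda$ is smooth. Let $(\gamma_C,\vt_C)$ maximize $\gamma$ over this set. We have $\gamma_C>0$ because $\Lambda(0,\eta/2)<1$, and $\vt_C>0$ because $\Lambda(\gamma_C,0)>1$. At this point $\Lambda=1$ and $\partial_\vt\Lambda=0$. By~\eqref{eq:super}, $\pr(\tau_C>t)\le e^{\vt_C-\gamma_Ct}$.

Let $\widetilde\pr$ be the measure under which the rounds are i.i.d.\ with density $e^{\gamma_CR+\vt_C(J-1)}$. Under $\widetilde\pr$, the walk $S$ has mean zero and finite positive variance. It therefore reaches level $1$ a.s., which gives $\E e^{\gamma_C\Theta}=e^{\vt_C}$. Also $N<\infty$ a.s., and $\widetilde\E|S_N|<\infty$, because the ladder heights of a centered walk with finite variance are integrable~\cite[Section XVIII.5]{Feller}. It follows that $\widetilde\E M=\infty$. Otherwise, dominated convergence for the stopped martingale $S$ would give $\widetilde\E S_N=0$, although $S_N\le-2$.

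We now count the time spent in the chase as well, and put $\zeta'':=T_N+\zeta'$. By the change of measure and Jensen's inequality,
\[
\E[e^{\gamma_C\zeta''};N<\infty]=\E[e^{\gamma_CT_N+\vt_CM};N<\infty]=\widetilde\E\,e^{\vt_C(S_N+M)}=\infty.
\]
By monotone convergence, $\E[e^{\gamma\zeta''};N<\infty]\ge1$ for some $\gamma\in(0,\gamma_C)$. Let $Z''$ be the sum of $\zeta''$ over the attempts with $N<\infty$. Then $\tau_s\ge Z''$ and $\E e^{\gamma Z''}=\infty$.

The tail of $Z''$ satisfies~\eqref{eq:supermult}. By Fekete's lemma, $-t^{-1}\log\pr(Z''>t)$ converges, and its limit is at most $\gamma$. Any $\gamma'\in(\gamma,\gamma_C)$ has the required property. \qed

\section{Future Work}

With delays, we have determined the worst case only asymptotically, as $p\downarrow p_c$ under~\eqref{eq:ass}. Three questions remain.
\begin{enumerate}
\item What is the worst-case tail exponent for a fixed $p$ when $\xi\not\equiv1$?
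\item When $\E[\xi\log\xi]<\infty$, what is the term of order $\delta^{-2}$ in the worst-case mean?
\item What replaces $\bt$ when $\E\xi=\infty$?
\end{enumerate}

The first question calls for an analogue of Proposition~\ref{prop:catalan} that accounts exactly for the help of stale nodes. The second concerns the first order at which foresight and control of ties can matter. For the third, the sequence $\eps$ in Lemma~\ref{lem:lyap} is no longer summable. Stale nodes may then help the adversary on every scale, and we expect the power of $\delta$ to change when $\pr(\xi>k)$ is of order $1/k$.

\end{document}
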